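# A Short Proof of Threshold Optimality for Detecting an Abrupt Change in a Markov Transition Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahlin, Bose and Veeravalli reduce controller switching in a Markov decision process (MDP) with a changing kernel to a Bayesian quickest change detection (QCD) problem. They show that its Bellman equation has a unique solution, that value iteration finds it, and that a state-dependent threshold rule is optimal. We give a short, self-contained proof of this theorem. After division by the posterior probability of no change, the Bellman operator is a contraction that preserves monotonicity. The proof needs neither finite-horizon problems nor concavity, and it also gives a geometric convergence rate.

## 1 Introduction

When the transition kernel of an MDP changes at an unobserved time, an operator must decide from the state trajectory when to replace the controller. Both early and late replacements are costly. Dahlin, Bose and Veeravalli [DBV22] approximate the resulting regret by the Bayes risk of a QCD problem with Markovian data. Section 2 recalls that problem.

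For independent observations and a geometric change point, Shiryaev [Shi07] showed that one should stop when the posterior probability of a change reaches a fixed level. Yakir [Yak94] obtained a rule for finite Markov chains in which the level depends on the current state. The main theorem of [DBV22] gives such a rule and identifies its levels through the unique solution of a Bellman equation. We state it in Section 3 (Theorem 1) and prove it from the Banach fixed-point theorem, the intermediate value theorem and a telescoping sum. A two-state example in Section 4 shows that the dependence on the state cannot be removed.

In method, the nearest work is that of Bayraktar, Dayanik and Karatzas on the Poisson disorder problem; see [BDK05] and [BDK06, Lemma 3.1]. By a change of measure, they factor the prior probability of no change out of the Bayes risk. What remains is a discounted stopping problem for the posterior odds. Our normalization is a discrete-time form of that idea. Our contribution is to apply it directly to the Bellman operator, where it is a one-line identity and replaces most of the argument in [DBV22]. Section 5 concludes, and Section 6 contains the proofs. The whole proof of Theorem 1 is Appendix 6.1.

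## 2 Formulating the Switching Problem

Let $\mathbb X$ be a finite state space. Until the switch, the system runs under a fixed policy $\pi_1$, so only the kernels $P_i(y|x):=P_i(y|x,\pi_1(x))$ of the modes $i=1,2$ matter. These are arbitrary stochastic matrices. We assume neither ergodicity nor a common support.

The change point has law $\mathbb P\{\Gamma=t\}=\rho(1-\rho)^{t-1}$ for $t\ge1$, where $\rho\in(0,1]$. The initial state $X_0$ is independent of $\Gamma$. Writing $X_0^t=(X_0,\dots,X_t)$, the dynamics are

$$
\mathbb P\{X_{t+1}=y\mid X_0^t,\Gamma\}=
\begin{cases}
P_1(y|X_t), & t+1<\Gamma,\\
P_2(y|X_t), & t+1\ge\Gamma.
\end{cases}
\tag{1}
$$

Let $\mathcal S$ be the set of almost surely finite stopping times of $(X_t)_{t\geq 0}$. The approximate regret of [DBV22] is

$$
\widetilde{\mathcal R}(\tau)=\alpha\,\mathbb E[(\Gamma-\tau)_+]+\beta\,\mathbb E[(\tau-\Gamma)_+],\qquad \tau\in\mathcal S,
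$$

where $\alpha\ge0$ and $\beta>0$ are the per-step losses from running the wrong controller in each mode.

The likelihood of $X_0^t$ is the same for all values of $\Gamma$ exceeding $t$. Hence, given $X_0^t$ and $\Gamma>t$, the variable $\Gamma-t$ is again geometric with parameter $\rho$. In particular, $\mathbb E[(\Gamma-\tau)_+]=\mathbb P\{\Gamma>\tau\}/\rho$. Thus $\widetilde{\mathcal R}=\beta J$, where

$$
J(\tau):=\mathbb E[(\tau-\Gamma)_+]+\lambda\,\mathbb P\{\Gamma>\tau\},\qquad \lambda:=\frac{\alpha}{\beta\rho}\ge0.
\tag{2}
$$

*Remark on indexing.* In (1), the first post-change observation is $X_\Gamma$. This is the convention under which the posterior recursion and Bellman equation of [DBV22] correspond to the risk (2). Their displayed kernel, read literally, places that observation one step later. Appendix 6.2 reduces that reading to the present problem with $\lambda(1-\rho)-1$ in place of $\lambda$, so both readings are covered.

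## 3 Optimal Switching Policy for the Approximate Regret

Let $p_t:=\mathbb P\{\Gamma\le t\mid X_0^t\}$, so that $p_0=0$. For $p\in[0,1]$, put $\bar p:=p+\rho(1-p)$ and

$$
m(y|p,x):=\bar pP_2(y|x)+(1-\bar p)P_1(y|x),\qquad
\Phi(y,x,p):=\frac{\bar pP_2(y|x)}{m(y|p,x)},
\tag{3}
$$

with $0/0:=0$. The memorylessness noted above gives $\mathbb P\{\Gamma\le t+1\mid X_0^t\}=\bar p_t$. Therefore $X_{t+1}$ has conditional law $m(\cdot|p_t,X_t)$, and Bayes' rule gives $p_{t+1}=\Phi(X_{t+1},X_t,p_t)$. For any function $G$ on $[0,1]\times\mathbb X$, it follows that

$$
\mathbb E[G(p_{t+1},X_{t+1})\mid X_0^t]=[\mathcal KG](p_t,X_t),
\quad\text{where}\quad
[\mathcal KG](p,x):=\sum_{y\in\mathbb X}m(y|p,x)\,G(\Phi(y,x,p),y).
\tag{4}
$$

Set $\psi(p,x):=\lambda(1-p)$, and let $\mathcal C$ consist of all functions $G$ on $[0,1]\times\mathbb X$ with $0\le G\le\psi$. No regularity is imposed on them. The Bellman operator $\mathcal B:\mathcal C\to\mathcal C$ is

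$$
[\mathcal BG](p,x):=\min\{\lambda(1-p),\ p+[\mathcal KG](p,x)\}.
\tag{5}
$$

The following is [DBV22, Theorem 3], with a convergence rate added in part (a).

**Theorem 1.**

**(a)** *The operator $\mathcal B$ has exactly one fixed point $\widetilde V$ in $\mathcal C$, and $\widetilde V=\lim_{k\to\infty}\mathcal B^k\psi$. More precisely, $|\mathcal B^kG-\widetilde V|\le(1-\rho)^k\psi$ for all $G\in\mathcal C$ and $k\ge1$.*

**(b)** *For each $x\in\mathbb X$, the equation*

$$
\lambda(1-p)-p=[\mathcal K\widetilde V](p,x)
\tag{6}
$$

*has exactly one solution $p=p^\circ(x)$ in $[0,1]$.*

**(c)** *The rule $\tau^\star:=\min\{t\ge0:p_t\ge p^\circ(X_t)\}$ belongs to $\mathcal S$ and minimizes $\widetilde{\mathcal R}$ over $\mathcal S$. Its risk is $J(\tau^\star)=\mathbb E[\widetilde V(0,X_0)]$.*

Equation (5) shows no discount factor, and for that reason [DBV22] sets contraction arguments aside. However, the probability of no change shrinks in conditional expectation by the factor $1-\rho$ at each step. If costs are measured in units of $1-p$, this factor becomes a discount, which gives (a). In the same units, the cost of stopping is constant and the cost of continuing is strictly increasing in $p$, which gives (b). Part (c) is then the usual verification argument of optimal stopping.

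For comparison, the proof in [DBV22] solves finite-horizon problems and shows that their values converge to the infinite-horizon value. It establishes concavity and a boundary condition by two backward inductions, and passes both to the limit. Uniqueness takes an auxiliary stopping rule and a third induction, and convergence of value iteration takes a fourth. Truncation and concavity also underlie the treatment of independent data in [DGP08]. Here, one contraction gives existence, uniqueness and convergence together, and one monotonicity observation gives the threshold. Rescaling by a weight function is itself a standard device in dynamic programming [Put14].

Two other results concern Markov chains directly. Priority for state-dependent thresholds belongs to [Yak94]. We quote that result from the account in [FKT+23] and have not examined its proof. Theorem 1 of [FKT+23] asserts, by a brief reduction to a result on hidden Markov models, that a *constant* threshold is always optimal. That would be a shortcut to the threshold structure, but the next section shows that the assertion fails in general.

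## 4 A Numerical Example

Take $\mathbb X=\{a,b\}$, $\rho=1/2$ and $\lambda=1.8$. With rows indexed by the current state, let

$$
P_1=\begin{pmatrix}0.5&0.5\\0.9&0.1\end{pmatrix},\qquad
P_2=\begin{pmatrix}0.5&0.5\\0.1&0.9\end{pmatrix}.
$$

A transition out of $a$ reveals nothing about the mode, whereas a transition out of $b$ is informative. Waiting is therefore worth more in state $b$.

**Proposition 2.** *Suppose $\mathbb P\{X_0=a\}>0$. Almost surely on $\{X_0=a\}$, we have $p_1=1/2$, and every optimal rule continues at time $0$ and stops at time $1$ if and only if $X_1=a$. Hence no constant threshold on $p_t$ is optimal.*

Appendix 6.3 gives the calculation, including its translation to the indexing of [FKT+23]. The proof of Theorem 1 does not use this example.

## 5 Conclusions

A geometric prior acts as a discount factor once costs are divided by the posterior probability of no change. This yields the full theorem of [DBV22] by elementary means, together with an error bound for value iteration. The argument relies on the stopping cost being proportional to that probability. Problems with several post-change modes and a penalty for choosing the wrong one lack this property and would need a further idea.

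## 6 Appendices

### 6.1 Proof of Theorem 1

Each step proves the corresponding part of the theorem.

#### • Step (a). Turning $\mathcal B$ into a contraction

Let $\mathcal W$ be the set of all functions $w:[0,1]\times\mathbb X\to[0,\lambda]$. It is complete under the supremum distance, and $\mathcal C=\{(1-p)w:w\in\mathcal W\}$. By (3),

$$
m(y|p,x)\,\bigl(1-\Phi(y,x,p)\bigr)=(1-p)(1-\rho)P_1(y|x).
\tag{7}
$$

Hence, for $G=(1-p)w$ and $p<1$, we have $p+\mathcal KG=(1-p)\mathcal Hw$, where

$$
[\mathcal Hw](p,x):=\frac{p}{1-p}+(1-\rho)\sum_{y\in\mathbb X}P_1(y|x)\,w(\Phi(y,x,p),y).
\tag{8}
$$

Put $[\mathcal Hw](1,x):=\infty$ and $\mathcal Tw:=\min\{\lambda,\mathcal Hw\}$. Then $\mathcal BG=(1-p)\mathcal Tw$ everywhere, both sides being zero at $p=1$.

Since $P_1$ is stochastic and $\min\{\lambda,\cdot\}$ is 1-Lipschitz, $\mathcal T:\mathcal W\to\mathcal W$ is a contraction with modulus $1-\rho$. By Banach's theorem it has a fixed point $w_\star$, and $|\mathcal T^kw-w_\star|\le\lambda(1-\rho)^k$ for all $w\in\mathcal W$. Therefore $\widetilde V:=(1-p)w_\star$ is a fixed point of $\mathcal B$, and every $G=(1-p)w\in\mathcal C$ satisfies

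$$
|\mathcal B^kG-\widetilde V|=(1-p)\,|\mathcal T^kw-w_\star|\le(1-\rho)^k\psi .
$$

Taking $G$ to be any fixed point gives uniqueness, and taking $G=\psi$ gives the stated limit.

#### • Step (b). Locating the threshold

The map $p\mapsto\Phi(y,x,p)$ is continuous and nondecreasing. Indeed, it is zero if $P_2(y|x)=0$, and otherwise it equals

$$
\left(1+\frac{1-\bar p}{\bar p}\cdot\frac{P_1(y|x)}{P_2(y|x)}\right)^{-1},\qquad \bar p\ge\rho>0.
$$

By (8), $\mathcal T$ thus preserves the property of being continuous and nondecreasing in $p$. The function $w_\star$ has this property because it is the uniform limit of $\mathcal T^k0$.

It follows from (8) that $[\mathcal Hw_\star](\cdot,x)$ is continuous and *strictly* increasing on $[0,1)$. It is at most $\lambda$ at $p=0$ and tends to infinity as $p\to1$. So it crosses $\lambda$ at exactly one point $p^\circ(x)\in[0,1)$.

Let $Q:=p+\mathcal K\widetilde V$ denote the cost of continuing, so that $\widetilde V=\min\{\psi,Q\}$. The difference $Q-\psi$ equals $(1-p)(\mathcal Hw_\star-\lambda)$ for $p<1$, and it is at least $1$ at $p=1$. Consequently,

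$$
\operatorname{sign}\bigl(Q(p,x)-\psi(p,x)\bigr)=\operatorname{sign}\bigl(p-p^\circ(x)\bigr)\qquad\text{for all }p\in[0,1].
\tag{9}
$$

Equation (6) says that $Q=\psi$, so $p^\circ(x)$ is its only solution.

#### • Step (c). Verifying that $\tau^\star$ is optimal

Write $V_t,Q_t,\psi_t$ for the values of $\widetilde V,Q,\psi$ at $(p_t,X_t)$. By (9), $V_t=Q_t$ for $t<\tau^\star$, and $V_t=\psi_t$ for $t=\tau^\star$.

Let $M_t:=(t-\Gamma)_++V_t$. Since $(t+1-\Gamma)_+-(t-\Gamma)_+=\mathbf 1\{\Gamma\le t\}$, equation (4) gives

$$
\mathbb E[M_{t+1}-M_t\mid X_0^t]=Q_t-V_t\ge0 .
$$

For any stopping time $\tau$, finite or not, multiply by $\mathbf 1\{\tau>t\}$, take expectations and sum over $t<n$. The result is

$$
\mathbb E\bigl[(\tau\wedge n-\Gamma)_++V_{\tau\wedge n}\bigr]=\mathbb E[V_0]+\mathbb E\Bigl[\sum_{t<\tau\wedge n}(Q_t-V_t)\Bigr].
\tag{10}
$$

For $\tau=\tau^\star$ the sum vanishes, so $\mathbb E[(\tau^\star-\Gamma)_+]\le\lambda$ by monotone convergence. Hence $\tau^\star\in\mathcal S$.

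Now take any $\tau\in\mathcal S$ and let $n\to\infty$ in (10), using bounded convergence for $V_{\tau\wedge n}$ and monotone convergence for the other terms. Conditioning on $X_0^t$ on each event $\{\tau=t\}$ shows that $\mathbb E[\psi_\tau]=\lambda\mathbb P\{\Gamma>\tau\}$. Adding $\mathbb E[\psi_\tau-V_\tau]$ to both sides therefore gives

$$
J(\tau)=\mathbb E[V_0]+\mathbb E\Bigl[\sum_{t<\tau}(Q_t-V_t)+(\psi_\tau-V_\tau)\Bigr].
\tag{11}
$$

Every term inside the last expectation is nonnegative, and all of them vanish when $\tau=\tau^\star$. Thus $J(\tau)\ge\mathbb E[\widetilde V(0,X_0)]=J(\tau^\star)$. $\qquad\blacksquare$

### 6.2 Shifting the First Post-Change Observation

Suppose that $X_{t+1}$ is drawn from $P_2$ exactly when $t\ge\Gamma$, with the prior and the risk (2) unchanged. Condition on $X_0$. The process $Y_s:=X_{s+1}$, $s\ge0$, then follows model (1).

Stopping at time $0$ costs $\lambda$, while stopping at time $1$ costs $\lambda(1-\rho)$. We may therefore take $\tau=\sigma+1$, where $\sigma$ is a stopping time of $Y$. We have

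$$
(\sigma+1-\Gamma)_+=(\sigma-\Gamma)_++\mathbf 1\{\Gamma\le\sigma\},\qquad
\mathbb P\{\Gamma>\sigma+1\}=(1-\rho)\,\mathbb P\{\Gamma>\sigma\}.
$$

Hence

$$
J(\sigma+1)=1+\mathbb E[(\sigma-\Gamma)_+]+\lambda'\,\mathbb P\{\Gamma>\sigma\},\qquad \lambda':=\lambda(1-\rho)-1.
$$

If $\lambda'\ge0$, Theorem 1 applied to $Y$ with weight $\lambda'$ gives an optimal $\sigma$. If $\lambda'<0$, then $\sigma=0$ minimizes both nonconstant terms.

### 6.3 Proof of Proposition 2

Let $h:=\mathcal Hw_\star$. By (11), an optimal rule almost surely never stops where $h<\lambda$ and never continues where $h>\lambda$. From (8),

$$
\frac{p}{1-p}\le h(p,x)\le\frac{p}{1-p}+0.9,\qquad w_\star=\min\{1.8,\,h\}.
$$

In particular $h(0,a)\le0.9$, so the rule continues at time $0$. From $X_0=a$, each next state has probability $1/2$ and gives $p_1=1/2$.

At $(1/2,a)$, the next posterior is $3/4$, where $w_\star=1.8$. Thus $h(1/2,a)=1.9>\lambda$, and the rule stops. At $(1/2,b)$, a transition to $a$ gives posterior $1/4$. Thus

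$$
h(1/2,b)\le1+\tfrac12\Bigl[0.9\bigl(\tfrac13+0.9\bigr)+0.1\cdot1.8\Bigr]=1.645<\lambda,
$$

and the rule continues. $\qquad\blacksquare$

The model of [FKT+23] uses the indexing of Appendix 6.2, with delay penalty $1/\lambda$. Take $\lambda=5.6$ there, so that $\lambda'=1.8$, and apply Proposition 2 to $Y$. On the positive-probability event $\{X_1=a\}$, every optimal rule reaches time $2$ and stops then exactly when $X_2=a$. On the same event, $\mathbb P\{\Gamma>2\mid X_0^2\}=1/4$ for both values of $X_2$. So no constant threshold is optimal in that model either.
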